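# Answering Fuzzy Conjunctive Queries over Finitely Valued SROIQ by a Polynomial Reduction to Classical SROIQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy Description Logics (DLs) with finitely many truth degrees can be handled by translation into classical DLs. Borgwardt, Mailis, Peñaloza, and Turhan gave such a translation for conjunctive queries (CQs). It excludes qualified number restrictions and turns a fuzzy CQ into an exponentially large union of CQs. We remove both limitations. For every t-norm on a finite chain, entailment of a fuzzy CQ by a fuzzy $\mathcal{SROIQ}$ ontology reduces in polynomial time to entailment of a single CQ by a classical $\mathcal{SROIQ}$ ontology. This holds even if numbers are written in binary and the table of the t-norm is part of the input. For every fixed chain, we derive tight complexity bounds for several sublogics.

## 1 Introduction

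Description Logics are the formalisms behind the ontology language OWL 2, whose logical core is $\mathcal{SROIQ}$ [12]. Their fuzzy extensions let concepts and roles hold to a degree. For example, the axiom

$$\geq 1000\ \mathsf{linkedTo}.\mathsf{Busy}\ \sqsubseteq\ \mathsf{Congested}\tag{1}$$

says that a node with many links to busy nodes is congested, where both the strength of a link and being busy are matters of degree.

With finitely many degrees, one can try to *crispify* an ontology, replacing each fuzzy predicate by its cuts. Borgwardt, Mailis, Peñaloza, and Turhan [6] proved that this preserves the answers to fuzzy conjunctive queries. Their classical ontology is linear in the fuzzy one and quadratic in the number $n$ of degrees.

Their theorem has two limitations. First, it covers only $\mathcal{SROIN}$, which excludes axioms like (1). They showed that an earlier translation of such axioms is incorrect, and left open whether full fuzzy $\mathcal{SROIQ}$ has a polynomial reduction that needs no additional role constructors. Second, their translation of fuzzy CQs is exponential.

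We obtain the following results for arbitrary t-norms on finite chains.

- We answer the open question positively, even for numbers in binary. The reduction to classical $\mathcal{SROIQ}$ preserves models on the same domain (Theorem 4). For numbers in unary, it meets the size bound that [6] obtains for $\mathcal{SROIN}$ (Lemma 5).
- We show that the factor $n^2$ in this bound is optimal up to a logarithm among model-preserving reductions that handle all t-norms (Proposition 6).
- We translate a fuzzy CQ with $k$ atoms into one classical CQ with $O(kn^2)$ atoms, over a query-independent modification of the reduced ontology. The translation remains polynomial for monotone scoring queries given by Boolean circuits (Theorem 7, our main result).
- For every fixed chain, we prove that fuzzy CQ entailment is 2-ExpTime-complete in fuzzy $\mathcal{SHIQ}$, $\mathcal{SHOQ}$, and $\mathcal{SHOI}$, and ExpTime-complete in fuzzy $\mathcal{ALCHQ}$ (Theorem 8).

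Section 2 fixes the notation. Section 3 reduces ontologies and Section 4 reduces queries. Sections 5 and 6 discuss related work and open questions. The longer verifications are in the appendix.

## 2 Preliminaries

### 2.1 Finite Chains and T-norms

Let $\mathscr C=\{0,\frac1{n-1},\dots,1\}$ with $n\ge2$. A *t-norm* $\otimes$ on $\mathscr C$ is an associative, commutative, monotone operation with identity $1$. We regard it as part of the chain and assume that it is given by its table. It induces the operations

$$a\Rightarrow b=\max\{c\mid a\otimes c\le b\},\qquad \ominus a=a\Rightarrow0,\qquad a\oplus b=1-((1-a)\otimes(1-b)).$$

For $d>0$, put $\nu(a,d)=\min\{b\mid a\oplus b\ge d\}$. If $a\ge d$, also put $\mu(a,d)=\min\{b\mid a\otimes b\ge d\}$, which is positive. Then

$$\begin{aligned}
a\otimes b\ge d&\iff a\ge d\text{ and }b\ge\mu(a,d), & a\oplus b\ge d&\iff b\ge\nu(a,d),\\
(a\Rightarrow b)\ge d&\iff a\otimes d\le b, & \ominus a\ge d&\iff a\le\ominus d.
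\end{aligned}\tag{2}$$

### 2.2 The Logic $\mathscr C$-$\mathcal{SROIQ}$

An interpretation $\mathcal I$ has a non-empty domain $\Delta$. It maps individual names to elements, concept names to functions $\Delta\to\mathscr C$, and role names to functions $\Delta^2\to\mathscr C$. A *role* is a role name, an inverse $r^-$ with $(r^-)^{\mathcal I}(x,y)=r^{\mathcal I}(y,x)$, or the universal role $u$ with constant value $1$. Concepts are evaluated as follows, where $\max\emptyset=0$ and $m\geq1$.

| Concept | Value at $x$ |
|---|---|
| $\top$, $\bot$, $\neg C$ | $1$, $\ 0$, $\ \ominus C^{\mathcal I}(x)$ |
| $C\sqcap D$, $\ C\sqcup D$ | $C^{\mathcal I}(x)\otimes D^{\mathcal I}(x)$, $\ C^{\mathcal I}(x)\oplus D^{\mathcal I}(x)$ |
| $\exists r.C$ | $\max_y\,(r^{\mathcal I}(x,y)\otimes C^{\mathcal I}(y))$ |
| $\forall r.C$ | $\min_y\,(r^{\mathcal I}(x,y)\Rightarrow C^{\mathcal I}(y))$ |
| $\{d_1/o_1,\dots,d_m/o_m\}$ | $\max\{d_i\mid x=o_i^{\mathcal I}\}$ |
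| $\exists r.\mathrm{Self}$ | $r^{\mathcal I}(x,x)$ |
| $\geq m\,r.C$ | $\max_{y_1,\dots,y_m\text{ distinct}}\min_i\,(r^{\mathcal I}(x,y_i)\otimes C^{\mathcal I}(y_i))$ |

The concept $\leq m\,r.C$ stands for $\neg(\geq(m+1)\,r.C)$. An *ontology* $\mathcal O$ is a finite set of axioms of the following kinds:

- assertions $\langle C(o)\bowtie d\rangle$, $\langle r(o,o')\bowtie d\rangle$, $o=o'$, and $o\ne o'$, where $\bowtie$ is $\ge$ or $\le$;
- general concept inclusions (GCIs) $\langle C\sqsubseteq D\ge d\rangle$, meaning $C^{\mathcal I}(x)\otimes d\le D^{\mathcal I}(x)$ for all $x$;
- role inclusions $\langle r_1\cdots r_k\sqsubseteq r\ge d\rangle$ of *length* $k\ge1$, meaning $r_1^{\mathcal I}(x_0,x_1)\otimes\dots\otimes r_k^{\mathcal I}(x_{k-1},x_k)\otimes d\le r^{\mathcal I}(x_0,x_k)$ for all $x_0,\dots,x_k$;
- $\mathrm{dis}(r,s)$, meaning that no pair has positive degree in both roles;
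- $\mathrm{ref}(r)$, meaning $r^{\mathcal I}(x,x)=1$ for all $x$.

The trivial bounds $\ge0$ and $\le1$ are excluded, and we omit $\ge1$. Transitivity, symmetry, asymmetry, and irreflexivity abbreviate $rr\sqsubseteq r$, $r^-\sqsubseteq r$, $\mathrm{dis}(r,r^-)$, and $\exists r.\mathrm{Self}\sqsubseteq\bot$. Classical $\mathcal{SROIQ}$ is the case $n=2$.

We impose the usual restrictions on roles [12]. The role $u$ does not occur in role axioms. The *non-simple* roles form the least set that contains $u$, is closed under inverses, and contains the right-hand side of each inclusion that has length at least two or a non-simple left-hand side. Only simple roles may occur in number restrictions, Self concepts, and disjointness axioms.

The role inclusions must also be *regular*. That is, there is a strict linear order $\prec$ on role names, in which $r^-$ is ranked like $r$, such that each inclusion has a role name $r$ on the right and one of

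$$rr,\qquad r^-,\qquad s_1\cdots s_k,\qquad r s_1\cdots s_k,\qquad s_1\cdots s_k r\qquad(\text{all }s_i\prec r)$$

on the left. Our reductions use regularity only to ensure that their output is regular.

The proper sublogics we consider do not have $u$. The logics $\mathcal{SRIQ}$, $\mathcal{SROQ}$, and $\mathcal{SROI}$ omit nominals, inverses, and number restrictions, respectively. Their counterparts $\mathcal{SHIQ}$, $\mathcal{SHOQ}$, and $\mathcal{SHOI}$ also omit Self, and their only role axioms are transitivity and graded, possibly cyclic, inclusions of length one. The logic $\mathcal{ALCHQ}$ is $\mathcal{SHIQ}$ without inverses and transitivity.

The size $|\mathcal O|$ is the number of symbols in $\mathcal O$. Names and degrees count as one symbol, and numbers count by their length. Numbers are in binary unless stated otherwise.

### 2.3 Queries

An *atom* has the form $A(x)$, $r(x,y)$, or $x\approx y$, where $A,r$ are names and $x,y$ are variables or individual names. An assignment $\pi$ of elements to the variables, extended by $\pi(o)=o^{\mathcal I}$, gives each atom $\alpha$ a degree $\alpha^{\mathcal I}(\pi)$. Equality atoms have degree $0$ or $1$. As in [6], we study entailment of Boolean queries.

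A *scoring query* $q$ has the form $f(\alpha_1,\dots,\alpha_k)\ge d$ with $f$ monotone. Only the upward closed set $U=\{\vec a\in\mathscr C^k\mid f(\vec a)\ge d\}$ matters. A *match* is an assignment $\pi$ with $(\alpha_i^{\mathcal I}(\pi))_{i\le k}\in U$. We write $\mathcal O\models q$ if every model of $\mathcal O$ has a match.

We assume that $U$ is given by a Boolean circuit $\Gamma$ with inputs $(i,c)$ for $i\le k$ and $c>0$. If each input $(i,c)$ is set to the truth value $[a_i\ge c]$, then $\Gamma$ accepts iff $\vec a\in U$. There are two important special cases.

- A *threshold CQ* requires $a_i\ge d_i$ for all $i$. It has a circuit of size $O(k)$.
- A *fuzzy CQ* with bound $d>0$ requires $a_1\otimes\dots\otimes a_k\ge d$. It has a circuit of size $O(kn^2)$, since the partial products $p_i$ satisfy $[p_i\ge c]=\bigvee_{a\ge c}([p_{i-1}\ge a]\wedge[a_i\ge\mu(a,c)])$.

By adding tautologies, we may assume that $\mathcal O$ contains an individual name and all names to be used in queries.

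## 3 Reduction of Fuzzy $\mathcal{SROIQ}$ Ontologies to Classical Ones

### 3.1 Treating Qualified Number Restrictions

In [6, Section 3.1], it is proposed to translate at-least restrictions on the left of a GCI by partitioning the role, using role disjunction. Even with this extra constructor, the encoding as stated there loses consequences.

**Example 1.** The ontology $\{r(o,o_1),\ r(o,o_2),\ o_1\ne o_2,\ \geq2\,r.\top\sqsubseteq\bot\}$ is inconsistent. The encoding partitions $r$ into $r_1,r_2$ and replaces the GCI by $\exists r_1.\top\sqcap\exists r_2.\top\sqsubseteq\bot$. The result has a model with $r_1=r$ and $r_2=\emptyset$.

We take a different route. In a classical interpretation, let $\#(R,D)(x)$ be the possibly infinite number of $R$-successors of $x$ in $D$. Let $r_{\ge c}$ be the set of pairs of degree at least $c$, and $C_{=a}$ the set of elements of degree exactly $a$. Sorting successors by their degree in $C$ and using (2), we get, for $d>0$,

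$$(\geq m\,r.C)^{\mathcal I}(x)\ge d\iff\sum_{a\ge d}\#(r_{\ge\mu(a,d)},C_{=a})(x)\ge m.\tag{3}$$

The summands involve different roles, and there are too many ways of splitting $m$ among them to list. We therefore make each element store the summands in binary.

A *register* $X$ is a list of concept names $X_0,\dots,X_\lambda$. Its value $X(x)$ is the sum of those $2^i$ for which $x$ belongs to $X_i$. A Boolean circuit over registers can be expressed by GCIs of linear size, defining one fresh concept name per gate.

Let $R$ be a simple classical role, $D$ a classical concept, and $\lambda\ge1$. The *counter* $\mathrm{Cnt}(R,D,\lambda)$ uses fresh registers $X,Y,Z$, fresh concept names $B_i$, and fresh role names $s_i,s_i',t$. It has the following axioms, for $0\le i,j\le\lambda$ and $i\ne j$:

$$\begin{aligned}
&\text{(C1)}&& s_i\sqsubseteq R,\qquad R\sqsubseteq t,\qquad s_i'\sqsubseteq t;\\
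&\text{(C2)}&& \mathrm{dis}(s_i,s_j),\qquad\mathrm{dis}(s_i',s_j'),\qquad\mathrm{dis}(s_i',R);\\
&\text{(C3)}&& X_i\sqsubseteq{\geq}2^i\,s_i.D,\qquad Y_i\sqsubseteq{\geq}2^i\,s_i'.D;\\
&\text{(C4)}&& D\sqsubseteq B_0\sqcup\dots\sqcup B_\lambda;\\
&\text{(C5)}&& \neg X_\lambda\sqsubseteq{\leq}2^i\,t.B_i,\qquad \neg X_\lambda\sqcap\neg Z_i\sqsubseteq{\leq}0\,t.B_i;\\
&\text{(C6)}&& \text{GCIs stating that }X(x)+Y(x)=Z(x)\le2^\lambda\text{ for all }x.
\end{aligned}$$

If $R=r^-$, we write $s_i\sqsubseteq R$ as $s_i^-\sqsubseteq r$.

The roles $s_i$ certify that $X$ is a lower bound on the number of successors. The upper bound is harder, because we cannot say that the $s_i$ cover $R$. Instead, the roles $s_i'$ pad the successors of $x$ to a total that does not depend on $x$. This total can then be bounded with one partition of $D$ that serves all elements at once.

**Lemma 2.**

1. *Every model of $\mathrm{Cnt}(R,D,\lambda)$ satisfies $X(x)=\min\{\#(R,D)(x),2^\lambda\}$ for all $x$.*
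2. *Every classical interpretation becomes a model of $\mathrm{Cnt}(R,D,\lambda)$ under a suitable interpretation of the fresh names.*

*Proof.* Write $M=2^\lambda$ and $c(x)=\#(R,D)(x)$.

(1) By (C1)–(C3),

$$X(x)\le c(x)\qquad\text{and}\qquad c(x)+Y(x)\le\#(t,D)(x).$$

If $x\in X_\lambda$, then (C6) gives $X(x)=M$, and we are done. Otherwise $X(x)<M$, and (C4)–(C6) give

$$\#(t,D)(x)\le\sum_i\#(t,B_i)(x)\le Z(x)=X(x)+Y(x).$$

Hence $c(x)=X(x)$.

(2) Let $K=\min\{|D|,M\}$, and set

$$X(x)=\min\{c(x),M\},\qquad Y(x)=K-X(x),\qquad Z(x)=K.$$

Since $X(x)\le K$, this satisfies (C6). If $|D|\ge M$, let $B_\lambda=D$ and let the other $B_i$ be empty. Otherwise, partition $D$ so that $|B_i|=2^i$ if bit $i$ of $K$ is set, and $B_i=\emptyset$ if not. This satisfies (C4).

For each $x$, choose $X(x)$ of its $R$-successors in $D$. Distribute them among the $s_i$, giving $2^i$ of them to $s_i$ whenever $x\in X_i$. In the same way, distribute among the $s_i'$ a set of $Y(x)$ elements of $D$ that are not $R$-successors of $x$. Such elements exist: if $c(x)\ge M$ then $Y(x)=0$, and otherwise $Y(x)=K-c(x)\le|D|-c(x)$. Put $t=R\cup\bigcup_i s_i'$. Then (C1)–(C3) hold.

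For (C5), let $x\notin X_\lambda$. If $|D|\ge M$, then $x$ has exactly $M$ many $t$-successors in $B_\lambda$, it belongs to $Z_\lambda$, and all other $B_i$ are empty. If $|D|<M$, then the sets $B_i$ themselves obey the required bounds. ∎

### 3.2 Normalization of Role Axioms

We remove reflexivity axioms and shorten role inclusions, taking care to keep regularity.

- Replace $\mathrm{ref}(r)$, where we may assume that $r$ is a name, by $\top\sqsubseteq\exists s.\mathrm{Self}$ and $s\sqsubseteq r$ for a fresh $s$.
- In $\langle r_1\cdots r_k\sqsubseteq r\ge d\rangle$ with $k\ge3$, let $i=2$ if $r_1=r$, and $i=1$ otherwise. Replace $r_ir_{i+1}$ by a fresh $s$, add $r_ir_{i+1}\sqsubseteq s$, and repeat.

**Proposition 3.** *The result has linear size and obeys the restrictions on roles. Its models, with the fresh names forgotten, are exactly the models of $\mathcal O$.*

*Proof.* There are linearly many steps, each adding a constant number of symbols. In the first rule, place $s$ at the bottom of $\prec$. In the second, $r_i,r_{i+1}\prec r$, so we can place $s$ immediately below $r$. No previously simple role becomes non-simple.

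The new axioms imply the old ones by monotonicity. Conversely, extend a model of the old axioms by interpreting $s$ as the identity in the first rule, and as $\max_y(r_i^{\mathcal I}(x,y)\otimes r_{i+1}^{\mathcal I}(y,z))$ in the second. ∎

From now on, $\mathcal O$ is normalized.

### 3.3 The Reduction

For each $d>0$, take a classical concept name $C_{\ge d}$ for every subconcept $C$ of $\mathcal O$, and a classical role name $r_{\ge d}$ for every role name $r$ of $\mathcal O$. We call these names *cuts*. The subscript $>d$ means $\ge d'$, where $d'$ is the successor of $d$ in $\mathscr C$. We also put

$$C_{\ge0}=\top,\quad C_{>1}=\bot,\quad C_{=a}=C_{\ge a}\sqcap\neg C_{>a},\quad (r^-)_{\ge d}=(r_{\ge d})^-,\quad u_{\ge d}=u.$$

The classical ontology $\mathcal O_{\mathsf c}$ has four parts.

**(R1)** The axioms $A_{>d}\sqsubseteq A_{\ge d}$ and $r_{>d}\sqsubseteq r_{\ge d}$, for all names $A,r$ of $\mathcal O$ and $0<d<1$.

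**(R2)** The definitions $E_{\ge d}\equiv\rho(E,d)$, for $d>0$ and all subconcepts $E$ of the following forms.

| $E$ | $\rho(E,d)$ |
|---|---|
| $\top$, $\ \bot$ | $\top$, $\ \bot$ |
| $\neg C$ | $\neg(C_{>\ominus d})$ |
| $C\sqcap D$ | $\bigsqcup_{a\ge d}(C_{\ge a}\sqcap D_{\ge\mu(a,d)})$ |
| $C\sqcup D$ | $\bigsqcup_{a\in\mathscr C}(C_{\ge a}\sqcap D_{\ge\nu(a,d)})$ |
| $\exists r.C$ | $\bigsqcup_{a\ge d}\exists r_{\ge\mu(a,d)}.C_{\ge a}$ |
| $\forall r.C$ | $\sqcap_{a>0}\ \forall r_{\ge a}.C_{\ge a\otimes d}$ |
| $\{d_1/o_1,\dots,d_m/o_m\}$ | $\bigsqcup_{d_i\ge d}\{o_i\}$ |
| $\exists r.\mathrm{Self}$ | $\exists r_{\ge d}.\mathrm{Self}$ |

**(R3)** For each subconcept $E={\geq}m\,r.C$ and each $d>0$, the counters $\mathrm{Cnt}(r_{\ge\mu(a,d)},C_{=a},\lambda)$ for all $a\ge d$, where $\lambda$ is the bit length of $m$. Different counters use different fresh names. The name $E_{\ge d}$ is defined as the output of a circuit that adds their registers $X$, capping each partial sum at $2^\lambda$, and tests whether the result is at least $m$.

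**(R4)** The translations $\kappa(\alpha)$ of all axioms $\alpha\in\mathcal O$. Here $a,b$ range over the positive degrees, and inclusions whose right-hand side has subscript $\ge0$ are omitted.

| $\alpha$ | $\kappa(\alpha)$ |
|---|---|
| $\langle C(o)\ge d\rangle$, $\ \langle C(o)\le d\rangle$ | $C_{\ge d}(o)$, $\ \neg C_{>d}(o)$ |
| $\langle r(o,o')\ge d\rangle$, $\ \langle r(o,o')\le d\rangle$ | $r_{\ge d}(o,o')$, $\ \neg r_{>d}(o,o')$ |
| $o=o'$, $\ o\ne o'$ | unchanged |
| $\langle C\sqsubseteq D\ge d\rangle$ | $C_{\ge a}\sqsubseteq D_{\ge a\otimes d}$ |
| $\langle s\sqsubseteq r\ge d\rangle$ | $s_{\ge a}\sqsubseteq r_{\ge a\otimes d}$ |
| $\langle ss'\sqsubseteq r\ge d\rangle$ | $s_{\ge a}\,s'_{\ge b}\sqsubseteq r_{\ge a\otimes b\otimes d}$ |
| $\mathrm{dis}(r,s)$ | $\mathrm{dis}(r_{>0},s_{>0})$ |

A classical interpretation $\mathcal J$ *represents* a fuzzy interpretation $\mathcal I$ if they have the same domain, agree on individual names, and satisfy $(P_{\ge d})^{\mathcal J}=\{\vec x\mid P^{\mathcal I}(\vec x)\ge d\}$ for all concept and role names $P$ of $\mathcal O$ and all $d>0$.

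**Theorem 4.** *Let $\mathcal O$ be a $\mathscr C$-$\mathcal{SROIQ}$ ontology. Every model of $\mathcal O_{\mathsf c}$ represents a model of $\mathcal O$, and every model of $\mathcal O$ is represented by a model of $\mathcal O_{\mathsf c}$.*

**Lemma 5.** *$\mathcal O_{\mathsf c}$ is a classical $\mathcal{SROIQ}$ ontology that obeys the restrictions on roles and is computable in polynomial time from $\mathscr C$ and $\mathcal O$. Its size is $O(n^2\ell\,|\mathcal O|)$, where $\ell\ge1$ bounds the bit length of the numbers in $\mathcal O$. If both ontologies use unary numbers, its size is $O(n^2|\mathcal O|)$.*

The proofs are in Appendices A and B. The factor $n^2$ is needed, up to a logarithm, already for a single GCI.

**Proposition 6.** *Let $\mathcal O=\{A\sqcap B\sqsubseteq C\}$ with concept names $A,B,C$. Any translation that satisfies Theorem 4 for all t-norms produces $\Omega(n^2)$ bits for some t-norm on $n$ degrees.*

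*Proof.* The one-element interpretation with degrees $a,b,c$ is a model iff $a\otimes b\le c$. Thus the translation determines $\otimes$, and it suffices to exhibit $2^{\Omega(n^2)}$ t-norms.

Identify $\mathscr C$ with $\{0,\dots,n-1\}$, let $h=\lfloor(n-2)/2\rfloor$, and take a symmetric 0/1 matrix $(\varepsilon_{ij})$. Let $n-1$ be the identity. On the elements strictly between $h$ and $n-1$, put

$$(h+1+i)\otimes(h+1+j)=\min\{h,\ i+j+\varepsilon_{ij}\}.$$

All remaining products are $0$. This operation is commutative and monotone. It is associative because any product of three non-identity elements is $0$. It determines the $\Omega(n^2)$ independent entries $\varepsilon_{ij}$ with $i\le j$ and $i+j<h$. ∎

## 4 Conjunctive Query Answering

### 4.1 Translating a Scoring Query into One CQ

The translation in [6] has one disjunct for each admissible tuple of degrees. Keeping only the minimal tuples does not make it polynomial. For $k$ atoms, the Łukasiewicz chain with $k+2$ elements, and the least positive bound, there are $\binom{2k-1}{k}$ of them.

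We instead let a match of the classical query guess the bits $[\alpha_i\ge c]$ and evaluate $\Gamma$ on a truth table stored in assertions. A bit guessed to be true is checked against the corresponding cut. For a bit guessed to be false, the check is diverted to a dummy element at which it always succeeds.

**The ontology $\mathcal O^+$** has the following parts, in which all new names are fresh.

**(Q1) Relativization.** Take $\mathcal O_{\mathsf c}$ and replace each GCI $C\sqsubseteq D$ by $W\sqcap C^W\sqsubseteq D^W$. Here $\cdot^W$ recursively replaces the filler $E$ of each existential or number restriction by $W\sqcap E^W$, and that of each value restriction by $\neg W\sqcup E^W$. Add $W(o)$ for every individual name $o$ of $\mathcal O$.

**(Q2) Truth table of NAND.** Add $\mathsf{True}(z_1)$ and, for $i,j\in\{0,1\}$,

$$\mathsf{left}(g_{ij},z_i),\qquad\mathsf{right}(g_{ij},z_j),\qquad\mathsf{out}(g_{ij},z_{1-ij}).$$

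**(Q3) Diversion.** Add

$$W\sqsubseteq\exists\mathsf{id}.\mathrm{Self},\qquad\mathsf{id}\sqsubseteq\mathsf{sel},\qquad h_0\sqsubseteq\mathsf{sel},\qquad h_1(z_0,z_0).$$

For each $P$ that is $\mathsf{id}$ or a cut of a concept or role name, add $P\sqsubseteq\widehat P$. Also add $\widehat P(z_0)$ or $\widehat P(z_0,z_0)$, according to the arity of $P$.

**(Q4) Links.** If $u$ occurs in $\mathcal O$, add $W\sqsubseteq\exists h_j^-.\{z_j\}$ for $j=0,1$. Otherwise, let $\mathcal R$ consist of the role names of $\mathcal O_{\mathsf c}$, together with their inverses if $\mathcal O$ uses inverses. Add

$$h_j(z_j,o)\qquad\text{and}\qquad h_jR\sqsubseteq h_j$$

for $j=0,1$, all individual names $o$ of $\mathcal O$, and all $R\in\mathcal R$.

**The query $q^+$** is built from a circuit $\Gamma'$. This circuit feeds the disjunction of its inputs $(i,c')$, $c'\ge c$, into the input $(i,c)$ of $\Gamma$. On an arbitrary bit vector, $\Gamma'$ therefore accepts iff $\vec a\in U$, where $a_i$ is the largest $c$ such that input $(i,c)$ is true, or $0$ if there is none. We build $\Gamma'$ from $O(kn+|\Gamma|)$ binary NAND gates.

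Take a variable $v_\gamma$ for each input or gate $\gamma$ of $\Gamma'$. The CQ $q^+$ has the following atoms.

- $W(x)$ for each variable $x$ of $q$.
- For each input $\gamma=(i,c)$, with variables $x',y'$ private to $\gamma$:
  - if $\alpha_i=A(x)$, the atoms $h_1(v_\gamma,x')$, $\mathsf{sel}(x',x)$, $\widehat{A_{\ge c}}(x')$;
  - if $\alpha_i=r(x,y)$, the atoms $h_1(v_\gamma,x')$, $\mathsf{sel}(x',x)$, $\mathsf{sel}(y',y)$, $\widehat{r_{\ge c}}(x',y')$;
  - if $\alpha_i$ is $x\approx y$, the same atoms with $\widehat{\mathsf{id}}$ in place of $\widehat{r_{\ge c}}$.
- For each gate $\gamma$ with arguments $\gamma_1,\gamma_2$, and a private variable $w$, the atoms $\mathsf{left}(w,v_{\gamma_1})$, $\mathsf{right}(w,v_{\gamma_2})$, $\mathsf{out}(w,v_\gamma)$.
- $\mathsf{True}(v_\gamma)$ for the output $\gamma$.

**Theorem 7.** *Let $\mathscr C$ be a finite chain with a t-norm, $\mathcal O$ a $\mathscr C$-$\mathcal{SROIQ}$ ontology, and $q$ a threshold CQ, a fuzzy CQ, or a scoring query given by a circuit. Then*

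$$\mathcal O\models q\iff\mathcal O^+\models q^+,$$

*and the same holds over finite models. Moreover:*

1. *$\mathcal O^+$ is a classical $\mathcal{SROIQ}$ ontology that does not depend on $q$ and satisfies the size bounds of Lemma 5.*
2. *$q^+$ is a single CQ that does not depend on $\mathcal O$. It has $O(kn+|\Gamma|)$ atoms, which is $O(kn^2)$ for a fuzzy CQ.*
3. *Both are computable in polynomial time, with $\mathscr C$ part of the input and numbers in binary.*
4. *If $u$ does not occur in $\mathcal O$, then $\mathcal O^+$ uses each of nominals, inverses, and number restrictions only if $\mathcal O$ does.*

*Proof.* Suppose that $\mathcal O\models q$, and let $\mathcal J^+$ be a model of $\mathcal O^+$. Its restriction to $W$ is a model of $\mathcal O_{\mathsf c}$. Indeed, the GCIs were relativized, the assertions are ground literals about elements of $W$, and the role axioms are universal sentences.

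If $u$ occurs in $\mathcal O$, let $\mathcal J$ be this restriction. Otherwise, restrict further to the elements reachable inside $W$ from the individuals of $\mathcal O$ along roles in $\mathcal R$. A retained element keeps all its successors in $W$ under every role occurring in a concept of $\mathcal O_{\mathsf c}$. So it satisfies the same concepts of $\mathcal O_{\mathsf c}$ as before, and the result $\mathcal J$ is again a model. In both cases, (Q4) ensures that $h_j(z_j,x)$ holds in $\mathcal J^+$ for $j=0,1$ and every element $x$ of $\mathcal J$.

By Theorem 4, $\mathcal J$ represents a model $\mathcal I$ of $\mathcal O$, which has a match $\pi$ for $q$. Evaluate $\Gamma'$ on the bits $[\alpha_i^{\mathcal I}(\pi)\ge c]$, and extend $\pi$ as follows.

- Send $v_\gamma$ to $z_j$ if $\gamma$ has value $j$.
- Send the private variable of a gate with argument values $i,j$ to $g_{ij}$.
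- For a true input, send $x',y'$ to $\pi(x),\pi(y)$.
- For a false input, send $x',y'$ to $z_0$.

The atoms of a true input hold by $h_1(z_1,\pi(x))$, the $\mathsf{id}$-loops, and $P\sqsubseteq\widehat P$. Those of a false input hold by $h_0\sqsubseteq\mathsf{sel}$ and the assertions about $z_0$. The gate and output atoms hold by (Q2), since $\Gamma'$ accepts. Thus $\mathcal J^+\models q^+$.

Conversely, suppose that $\mathcal O^+\models q^+$, and let $\mathcal I$ be a model of $\mathcal O$ with domain $\Delta$. Take a model of $\mathcal O_{\mathsf c}$ representing $\mathcal I$. Add six new elements $z_0,z_1,g_{00},\dots,g_{11}$, leaving the extensions of the names of $\mathcal O_{\mathsf c}$ unchanged. Put

$$\begin{gathered}
W=\Delta,\qquad \mathsf{id}=\{(x,x)\mid x\in\Delta\},\qquad h_0=\{z_0\}\times\Delta,\\
h_1=(\{z_1\}\times\Delta)\cup\{(z_0,z_0)\},\qquad\mathsf{sel}=\mathsf{id}\cup h_0.
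\end{gathered}$$

Let $\widehat P$ be $P$ together with $z_0$ or $(z_0,z_0)$. Interpret the predicates of (Q2) by exactly their assertions. This is a model of $\mathcal O^+$, so it has a match $\pi$ for $q^+$.

The terms of $q$ are mapped into $\Delta$. For each input $\gamma=(i,c)$, the $h_1$-atom forces $\pi(v_\gamma)\in\{z_0,z_1\}$. Suppose that $\pi(v_\gamma)=z_1$. Then $\pi(x')\in\Delta$, and for a binary atom the $\widehat P$-atom also forces $\pi(y')\in\Delta$. On $\Delta$, the role $\mathsf{sel}$ is the identity and $\widehat P$ equals $P$. Hence $\alpha_i^{\mathcal I}(\pi)\ge c$.

The gate and output atoms force $\Gamma'$ to accept the bits chosen by $\pi$. So there is $\vec a\in U$ with $a_i\le\alpha_i^{\mathcal I}(\pi)$ for all $i$. Since $U$ is upward closed, $\pi$ is a match for $q$ in $\mathcal I$.

Both constructions preserve finiteness. For regularity, place the new roles above those of $\mathcal O_{\mathsf c}$, with $\mathsf{sel}$ and the roles $\widehat P$ on top. No new inclusion has $\mathsf{id}$ or a role of $\mathcal O_{\mathsf c}$ on its right, so the simplicity conditions hold. Items 1–4 now follow from the construction and Lemma 5. ∎

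### 4.2 Complexity Results

Classical entailment also reduces to fuzzy entailment, for every chain (Appendix C.1). By Theorem 7, fuzzy CQ entailment in $\mathscr C$-$\mathcal{SROIQ}$ and classical CQ entailment in $\mathcal{SROIQ}$ are therefore polynomially equivalent. We make no decidability claim for these two problems. For consistency, and for queries over sublogics, we obtain the following bounds.

**Theorem 8.** *Let numbers be written in binary and scoring queries be given by circuits.*

1. *With $\mathscr C$ part of the input, consistency in $\mathscr C$-$\mathcal{SROIQ}$ is N2ExpTime-complete, and entailment of scoring queries in $\mathscr C$-$\mathcal{SRIQ}$, $\mathscr C$-$\mathcal{SROQ}$, and $\mathscr C$-$\mathcal{SROI}$ is in 3-ExpTime.*
2. *For every fixed $\mathscr C$, entailment of threshold CQs, of fuzzy CQs, and of scoring queries is 2-ExpTime-complete in $\mathscr C$-$\mathcal{SHIQ}$, $\mathscr C$-$\mathcal{SHOQ}$, and $\mathscr C$-$\mathcal{SHOI}$.*
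3. *For every fixed $\mathscr C$, entailment in $\mathscr C$-$\mathcal{ALCHQ}$ is ExpTime-complete for threshold and fuzzy CQs, and 2-ExpTime-complete for scoring queries.*

The proof is in Appendix C. Item 2 needs more than Theorem 7, since fuzzy transitivity becomes a family of inclusions $r_{\ge a}r_{\ge b}\sqsubseteq r_{\ge a\otimes b}$, which in general lie outside classical $\mathcal{SHIQ}$.

## 5 Related Work

Reductions based on cuts go back to Straccia [19]. Bobillo and Straccia [5] considered $\mathcal{SROIQ}$ under the finite Łukasiewicz t-norm, but their treatment of qualified number restrictions was refuted in [6]. For the minimum t-norm, the sum in (3) collapses to one classical restriction. Correct reductions are known in that case [4], and fuzzy CQs cause no blow-up [6]. Borgwardt and Peñaloza [7] handle qualified number restrictions under the infinitely valued minimum t-norm. Pasi and Peñaloza [16] study fuzzy queries over the much weaker *DL-Lite* family.

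The closest work is [6]. Parts (R1), (R2), and (R4) are a variant of its reduction, including the idea of naming subconcepts to avoid a blow-up. For threshold CQs, it already states the 2-ExpTime and ExpTime bounds for $\mathcal{SHIN}$ and $\mathcal{ALCHN}$. Its bounds for qualified number restrictions are conditional on a correct crispification.

Disjoint subroles are used to witness at-least restrictions in [6, 18], with one role per successor and hence with unary numbers. Lemma 2 adds the binary grouping and the certification of upper bounds without Boolean role constructors. Sums of successor counts are a primitive of $\mathcal{ALCSCC}$ [1], whereas we express them inside $\mathcal{SROIQ}$.

Evaluating Boolean operations through stored truth tables, and satisfying unused query parts on dummy facts, are established devices in database theory; see [10, 11]. Section 4.1 adapts them to unary and binary predicates under the role restrictions of $\mathcal{SROIQ}$. Replacing role inclusions by regular languages follows [8, 12]. The bound on word length in Lemma 11 is what makes this replacement polynomial for a fixed chain.

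## 6 Conclusions and Future Work

For t-norms on finite chains, neither qualified number restrictions nor the aggregation of degrees in queries requires an exponential translation or a target language beyond $\mathcal{SROIQ}$.

We have not implemented the reduction, and it remains to be seen how reasoners cope with its counters and cyclic queries. We also leave open whether the factor $\ell$ in Lemma 5 can be removed, and whether items 2 and 3 of Theorem 8 hold in full when the chain is part of the input.

## Appendix

## A Proof of Theorem 4

**Proposition 9.** *Suppose that $\mathcal J$ represents $\mathcal I$ and satisfies (R2) and (R3). Then $x\in(E_{\ge d})^{\mathcal J}$ iff $E^{\mathcal I}(x)\ge d$, for all subconcepts $E$ and all $d>0$. Moreover, $\mathcal J\models\kappa(\alpha)$ iff $\mathcal I\models\alpha$, for all $\alpha\in\mathcal O$.*

*Proof.* The cuts of concept names and of all roles have their intended meaning by assumption. We proceed by induction on $E$.

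**Boolean constructors.** The cases $\top$ and $\bot$ are trivial. Negation, conjunction, and disjunction follow from (2) and monotonicity.

**Existential restrictions.** The value is at least $d$ iff $r^{\mathcal I}(x,y)\otimes C^{\mathcal I}(y)\ge d$ for some $y$. By (2) and monotonicity, this holds iff there are $y$ and $a\ge d$ with $C^{\mathcal I}(y)\ge a$ and $r^{\mathcal I}(x,y)\ge\mu(a,d)$.

**Value restrictions.** By (2), the value is at least $d$ iff $r^{\mathcal I}(x,y)\otimes d\le C^{\mathcal I}(y)$ for all $y$. Now use the equivalence

$$b\otimes d\le c\iff\text{for all }a>0,\ b\ge a\text{ implies }c\ge a\otimes d.\tag{4}$$

**Nominals and Self.** These cases are immediate from the semantics.

**Number restrictions.** By the induction hypothesis and Lemma 2(1), the registers in (R3) contain the summands of (3), capped at $2^\lambda$. Since $2^\lambda>m$, capping summands or partial sums does not affect whether the sum reaches $m$.

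**Axioms.** The claim is now immediate for assertions and disjointness axioms. For GCIs and role inclusions of length one, it is (4). An inclusion of length two implies its translation by monotonicity. For the converse, take as $a,b$ the actual degrees of the two edges; if $a\otimes b\otimes d=0$, there is nothing to show. ∎

### A.1 Soundness

Let $\mathcal J\models\mathcal O_{\mathsf c}$. On the same domain and individuals, define $P^{\mathcal I}(\vec x)=\max\{d>0\mid\vec x\in(P_{\ge d})^{\mathcal J}\}$ for all names $P$ of $\mathcal O$. By (R1), $\mathcal J$ represents $\mathcal I$. By (R4) and Proposition 9, $\mathcal I\models\mathcal O$.

### A.2 Completeness

Let $\mathcal I\models\mathcal O$. Interpret the cuts of concept and role names so as to represent $\mathcal I$. This satisfies (R1).

Treat the remaining subconcepts in order of increasing size. For (R2), interpret $E_{\ge d}$ by its definition. For (R3), apply Lemma 2(2) to each counter and then evaluate the circuit. Each step interprets only names that have not been interpreted before. The result therefore satisfies (R2) and (R3), and it satisfies (R4) by Proposition 9. ∎

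## B Proof of Lemma 5

**Regularity.** Order the role cuts by putting $s_{\ge a}\prec r_{\ge c}$ if $s\prec r$, or if $s=r$ and $a>c$. Place the counter roles $s_i,s_i'$ below all cuts and the counter roles $t$ above them. The inclusions in (R1) and (C1) are then regular.

Consider an inclusion in (R4) with right-hand side $r_{\ge c}$. A product never exceeds its factors, so each cut of $r$ on the left is $r_{\ge c}$ or precedes it. Cuts of the other role names on the left precede $r_{\ge c}$ as well. The inclusion thus has the form of the original one, except that some occurrences of the right-hand role may have become smaller roles. Each such form is permitted.

**Simplicity.** By induction on the definition of non-simple roles, every non-simple role of $\mathcal O_{\mathsf c}$ is a cut of a non-simple role of $\mathcal O$. In particular, all roles in counters are simple.

**Size.** Each subconcept in (R2) has $n-1$ definitions of size $O(n)$, except for nominals, whose definitions are linear in their own size. Each axiom contributes $O(n^2)$ symbols to (R4). So (R1), (R2), and (R4) have total size $O(n^2|\mathcal O|)$.

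A number restriction with a $\lambda$-bit number $m$ yields fewer than $n^2$ counters of size $O(\lambda^2)$, and $n-1$ circuits of size $O(n\lambda)$. It occupies $\Omega(\lambda)$ symbols of $\mathcal O$, which gives the first bound. With unary numbers, a counter has size $O(2^\lambda+\lambda^2)=O(m)$, which gives the second. All parts can be written down in polynomial time from the table of $\otimes$. ∎

## C Proof of Theorem 8

We use the following classical results. All upper bounds hold for numbers in binary.

- **(F1)** Consistency in $\mathcal{SROIQ}$ is N2ExpTime-complete [13, 17].
- **(F2)** Entailment of positive two-way regular path queries is in 2-ExpTime for $\mathcal{ZIQ}$, $\mathcal{ZOQ}$, and $\mathcal{ZOI}$ [3, 8]. These logics extend $\mathcal{ALCHIQ}$, $\mathcal{ALCHOQ}$, and $\mathcal{ALCHOI}$ by Self, safe Boolean roles, and regular expressions in existential and value restrictions. By the exponential translation of [8], CQ entailment in $\mathcal{SRIQ}$, $\mathcal{SROQ}$, and $\mathcal{SROI}$ is in 3-ExpTime.
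- **(F3)** Entailment of unions of CQs is in ExpTime for $\mathcal{ALCHQ}$ with safe Boolean roles [2].
- **(F4)** CQ entailment is ExpTime-hard for $\mathcal{ALC}$ (see [14]) and 2-ExpTime-hard for $\mathcal{SH}$ [9]. Entailment of positive existential queries is 2-ExpTime-hard for $\mathcal{ALC}$ [15].

To fit the syntax of the logics with Boolean roles, we write $\mathrm{dis}(R,S)$ as $\top\sqsubseteq\forall(R\cap S).\bot$. We replace $\neg R(o,o')$ by $(\forall R.\neg N)(o)$ and $N(o')$ for a fresh $N$. Individual names in queries, equalities, and inequality assertions are removed in the usual way, by fresh marker concepts and renaming.

### C.1 Lower Bounds

By naming subconcepts, bring a classical ontology into the following form. Concept assertions are atomic. Each GCI is $\top\sqsubseteq L_1\sqcup\dots\sqcup L_k$ or $A\sqsubseteq C$, where the $L_i$ are possibly negated concept names. The concept $C$ is an existential, value, or number restriction with such a literal as filler, or a possibly negated nominal or Self concept.

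Read the axioms with degree $1$, and read $\neg r(o,o')$ as $\langle r(o,o')\le0\rangle$. For each concept name $A$, add

$$A\sqsubseteq A\sqcap A,\qquad\neg A\sqsubseteq\neg A\sqcap\neg A,\qquad\top\sqsubseteq A\sqcup\neg A.$$

Every classical model is a fuzzy model of the result.

Conversely, let $a$ be a value of $A$ in a fuzzy model. Both $a$ and $\ominus a$ are idempotent, so their minimum $c$ satisfies $c=c\otimes c\le a\otimes\ominus a=0$. Together with $a\oplus\ominus a=1$, this gives $a\in\{0,1\}$.

Keeping only the role edges of degree $1$ now yields a classical model. Indeed, all required witnesses, loops, and asserted edges have degree $1$, and these edges are closed under the role inclusions. The remaining axioms only forbid configurations of edges, and these are absent from the fuzzy model.

Hence a classical positive existential query is entailed iff the scoring query that reads each atom $\alpha$ as $\alpha\ge1$ is entailed. For a CQ, this query is both a threshold CQ and a fuzzy CQ with bound $1$. All lower bounds follow from (F1) and (F4), for every chain.

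### C.2 Upper Bounds

Item 1 follows from Theorems 4 and 7, Lemma 5, (F1), and (F2). The other items rest on the following property of finite t-norms.

**Lemma 10.** *If $a_1\otimes\dots\otimes a_k=p>0$, then there is an idempotent $e>0$ such that $p\otimes e=p$ and at most $n-2$ of the $a_i$ are below $e$. Any product of these small factors with further factors $\ge e$ is at least $p$.*

*Proof.* Let $e$ be least with $p\otimes e=p$. Then $e>0$. Since $p\otimes(e\otimes e)=p$, minimality gives $e\otimes e=e$.

If multiplication by $a_i$ leaves the preceding partial product unchanged, then $p\otimes a_i=p$, so $a_i\ge e$. The partial products start at $1$ and stay positive, so they decrease at most $n-2$ times.

Finally, the small factors have product at least $p$, and any product of factors $\ge e$ is at least $e$. The total is at least $p\otimes e=p$. ∎

**Threshold and fuzzy CQs in item 3.** By Theorem 4, a threshold CQ is entailed by $\mathcal O$ iff the CQ over the corresponding cuts is entailed by $\mathcal O_{\mathsf c}$. The same holds for unions of threshold CQs.

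Consider a fuzzy CQ with bound $d$ and a tuple of degrees with product $p\ge d$. By Lemma 10, lowering all entries $\ge e$ to $e$ keeps the product at least $d$. So the fuzzy CQ is equivalent to the union of the threshold CQs for those tuples that have product at least $d$ and in which all but at most $n-2$ entries are equal. There are at most $n(kn)^{n-2}$ such tuples, and they can be listed in polynomial time for fixed $n$. Now apply (F3).

**Item 2, and scoring queries in item 3.** Let $\mathcal O$ belong to one of the logics of item 2. We translate $\mathcal O^+$ and $q^+$ in polynomial time into the setting of (F2). In the following argument, role axioms are understood to be closed under taking inverses if $\mathcal O$ uses inverses.

Let $\mathcal J$ satisfy the role inclusions of length one in $\mathcal O^+$. Let $\overline{\mathcal J}$ result from enlarging its roles minimally so that all role inclusions of $\mathcal O^+$ hold. This leaves the simple roles unchanged. A *derivation* over $\mathcal J$ is a finite tree built from:

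- leaves $s(x,y)$ with a *factor* $a>0$ such that $(x,y)\in(s_{\ge a})^{\mathcal J}$;
- unary nodes $r(x,y)$ with child $s(x,y)$ and factor $c$, where $\langle s\sqsubseteq r\ge c\rangle\in\mathcal O$;
- binary nodes $t(x,z)$ with children $t(x,y)$ and $t(y,z)$, where $t$ is transitive in $\mathcal O$.

Its *value* is the product of all its factors. We have

$$(x,y)\in(r_{\ge d})^{\overline{\mathcal J}}\iff r(x,y)\text{ has a derivation of value at least }d.\tag{5}$$

The direction from right to left is an induction on the derivation. For the other direction, the relations defined by the right-hand side contain those of $\mathcal J$ and satisfy the role inclusions of (R1) and (R4). The only other inclusions into cuts are the $s_i\sqsubseteq R$ of (C1). These already hold in $\mathcal J$, and the $s_i$ do not grow.

An *extended* derivation may also have leaves $t(x,y)$ with factor $e$, where $t$ is transitive, $e>0$ is idempotent, and $(x,y)$ is in the transitive closure of $(t_{\ge e})^{\mathcal J}$. Since $t_{\ge e}t_{\ge e}\sqsubseteq t_{\ge e}$ belongs to $\mathcal O_{\mathsf c}$, the equivalence (5) also holds for extended derivations.

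**Lemma 11.** *If $r(x,y)$ has a derivation of value $p>0$, then it has an extended derivation of value at least $p$ with at most $2n-3$ leaves.*

*Proof.* Choose $e$ by Lemma 10. Call a node *costly* if it has a factor below $e$, and *cheap* otherwise. If there are $c_0$ costly leaves and $c_1$ costly unary nodes, then $c_0+c_1\le n-2$.

Cut the edge below each costly unary node. This splits the tree into $c_1+1$ regions. Within a region, all inner nodes are cheap, and each bottom node is either costly or a cheap leaf.

Consider a region with a binary node, and let $t$ be the role at its highest binary node. From left to right, the bottom nodes have labels

$$s_1(x_0,x_1),\ \dots,\ s_l(x_{l-1},x_l).$$

Binary nodes do not change the role, so each $s_i$ is connected to $t$ by a possibly empty chain of inclusions of degree at least $e$. If the $i$-th bottom node is a cheap leaf, then $(x_{i-1},x_i)\in(t_{\ge e})^{\mathcal J}$. This is because $\mathcal J$ satisfies the inclusions of length one, and $e\otimes c=e$ for all $c\ge e$.

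Rebuild the region below its highest binary node in three steps.

1. Replace each maximal run of cheap leaves by one extended leaf with role $t$ and factor $e$.
2. Lift each costly bottom node to $t$ along its chain of inclusions.
3. Join the resulting pieces by binary nodes with role $t$.

Do this in all regions with a binary node. The costly factors are unchanged and all other factors are at least $e$. By Lemma 10, the value is at least $p$.

A region with $j$ costly nodes now has at most $j+1$ cheap leaves. This is also true of regions without binary nodes, which have only one bottom node. So the total number of leaves is at most $c_0+(c_0+c_1)+(c_1+1)\le2n-3$. ∎

For a role cut $R$, let $R'=R^+$ if $R$ is a cut of a transitive role at an idempotent degree, and $R'=R$ otherwise. Let $\eta(R)$ be the union of the expressions $R_1'\circ\dots\circ R_l'$ over all words $R_1\cdots R_l$ of cuts, with $l\le2n-3$, that the role inclusions of $\mathcal O_{\mathsf c}$ rewrite to $R$.

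For fixed $n$ there are polynomially many candidate words, and each can be tested by context-free parsing. Every word used is sound for $R$. Conversely, the leaves of an extended derivation of $r(x,y)$ with value at least $d$ spell a word that rewrites to $r_{\ge d}$. By (5) and Lemma 11, we conclude that

$$R^{\overline{\mathcal J}}=\eta(R)^{\mathcal J}.$$

The same equation holds for the remaining non-simple roles of $\mathcal O^+$ if we put

$$\eta(\widehat P)=\widehat P\cup\eta(P),\qquad\eta(h_j)=h_j\circ\Big(\bigcup\mathcal R\Big)^*,\qquad\eta(\mathsf{sel})=\mathsf{sel}\cup\eta(h_0).$$

For $h_j$, this uses that every $\mathcal R$-edge of $\overline{\mathcal J}$ is witnessed by an $\mathcal R$-path in $\mathcal J$.

After the syntactic adjustments listed at the start of this appendix, delete the role inclusions of length two from $\mathcal O^+$. Replace each non-simple role $R$ in existential restrictions, value restrictions, and $q^+$ by $\eta(R)$. Call the results $\mathcal O^\eta$ and $q^\eta$.

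A model of $\mathcal O^+$ equals its own closure, so it is a model of $\mathcal O^\eta$ in which $q^+$ and $q^\eta$ have the same matches. Conversely, if $\mathcal J\models\mathcal O^\eta$, then $\overline{\mathcal J}\models\mathcal O^+$, and the matches of $q^+$ in $\overline{\mathcal J}$ are those of $q^\eta$ in $\mathcal J$. Thus $\mathcal O^+\models q^+$ iff $\mathcal O^\eta\models q^\eta$.

By Theorem 7(4), $\mathcal O^\eta$ belongs to $\mathcal{ZIQ}$, $\mathcal{ZOQ}$, or $\mathcal{ZOI}$. Theorem 7 and (F2) now give the 2-ExpTime bound. ∎
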